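# Bayesian Predictive Densities When One Prior Must Serve Several Target Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive metric depends on the variable to be predicted, and so do the shrinkage priors constructed from it. We ask how many different targets one prior can serve, and answer the question for models whose parameter space is a connected Lie group. Every finite family of invariant targets admits a common prior that asymptotically dominates the right invariant prior if and only if the group has a location-scale factor. In that case an explicit prior is given. Under regularity conditions it dominates at every parameter value once the sample size is large enough. For all other groups, including the general linear and affine groups in dimension two or more, finitely many targets rule out any common asymptotic improvement. For a simply connected nilpotent group of dimension at least three, the number of targets that can always be served is one less than the dimension of its abelianization.

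## 1 Introduction

Let $x^N=(x(1),\dots,x(N))$ be an independent sample from $p(x\mid\theta)$, and let a target variable $y$, independent of the sample, have density $\tilde p(y\mid\theta)$. A prior $\pi$ gives a Bayesian predictive density $\tilde p_\pi(y\mid x^N)$, the posterior mean of $\tilde p(y\mid\theta)$. Its Kullback–Leibler risk is
$$
R_N(\theta,\pi)=\mathrm E_\theta\log\frac{\tilde p(y\mid\theta)}{\tilde p_\pi(y\mid x^N)} .
$$
Write $g$ and $\tilde g$ for the Fisher information matrices of $x$ and $y$. Extending Komaki (2006), Komaki (2015) introduced the predictive metric $\mathring g=g\tilde g^{-1}g$, with volume element $\pi_{\rm P}$ and Laplacian $\mathring\Delta$, and obtained for regular models the expansion
$$
N^2\{R_N(\theta,\pi)-R_N(\theta,\pi_{\rm P})\}
=2\,\frac{\mathring\Delta(\pi/\pi_{\rm P})^{1/2}}{(\pi/\pi_{\rm P})^{1/2}}+o(1). \tag{1}
$$
Positive superharmonic functions for $\mathring g$ therefore yield improved priors.

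These priors depend on the target. So do the finite-sample constructions of Kobayashi and Komaki (2008) for regression and of Li and Komaki (2026) for Gamma models. A posterior, however, is usually computed once and then used for several predictions. Given several targets, is there one prior that improves the prediction of each? The tuning can be delicate. Example 2 shows that the location-scale priors recommended by Komaki (2015) cease to dominate the right invariant prior after an arbitrarily small change of target.

For location parameters, related questions have been studied in three fields.

- Brown (1975) considered estimation under an incompletely specified loss function.
- Peres, Popov and Sousi (2013) considered random walks in $\mathbb R^d$ that switch adaptively among centered, nondegenerate step distributions, and constructed a recurrent walk using $d$ distributions. Eldan, Nazarov and Peres (2018) proved that $d-1$ distributions always give a transient walk when $d\ge3$.
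- Cutrì and Leoni (2000) proved a Liouville theorem for supersolutions of Pucci's extremal equation on $\mathbb R^d$. Versions for horizontal operators on particular Carnot groups are in Cutrì and Tchou (2007) and Bardi and Goffi (2021).

We treat all connected Lie groups. Arbitrarily many targets can be served exactly when the group acts transitively on some location parameter $\mu\in\mathbb R^n$ and scale parameter $\sigma>0$ through similarities. For a single target, the usual criterion for transience is fast volume growth. For several targets even exponential growth is insufficient, and every semisimple group fails. In analytic terms, the result determines all connected Lie groups on which the left invariant Pucci operator has the Liouville property for positive supersolutions at large ellipticity ratio.

Section 2 reduces the question to one about common superharmonic functions. Section 3 gives the prior and states the theorems. Section 4 treats three examples, and the Appendix contains the proofs of the theorems.

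## 2 Risk differences in group models

The parameter space is a connected Lie group $G$ with identity $e$ and Lie algebra $\mathfrak g$. The group acts on the sample spaces, and the data model and all targets are invariant: if $x$ has parameter $\theta$, then $\xi x$ has parameter $\xi\theta$, and likewise for $y$. Densities are positive and Fisher matrices are nonsingular. We fix a basis $X_1,\dots,X_d$ of left invariant vector fields. Let $|\theta|$ be the distance from $e$ in the metric that makes this basis orthonormal.

In this basis $g$ and $\tilde g$ are constant. Hence $\pi_{\rm P}$ is the left Haar measure for every target, and a target enters (1) only through the positive definite matrix
$$
a=\mathring g^{-1}=g^{-1}\tilde g\,g^{-1}.
$$
Put
$$
L_a=\sum_{i,j}a^{ij}X_iX_j,\qquad |\nabla u|_a^2=\sum_{i,j}a^{ij}X_iu\,X_ju .
$$

Let $\pi_{\rm R}$ be the right Haar measure, and let $h=(\pi_{\rm R}/\pi_{\rm P})^{1/2}$. The operators $L_a$ and $\mathring\Delta+2\langle\nabla\log h,\nabla\,\cdot\,\rangle_a$ have the same principal part, annihilate constants, and are symmetric with respect to $\pi_{\rm R}$. They are therefore equal. Subtracting two instances of (1) gives
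$$
N^2\{R_N(\theta,u^2\pi_{\rm R})-R_N(\theta,\pi_{\rm R})\}=2\,\frac{L_au}{u}+o(1). \tag{2}
$$
Since $h$ is a multiple of a character, $L_ah^{-1}=|\nabla\log h|_a^2\,h^{-1}$. Thus $\pi_{\rm R}$ asymptotically dominates $\pi_{\rm P}$ for every target unless $G$ is unimodular, in which case the two priors coincide. This familiar advantage of the right invariant prior (Zidek, 1969) makes it the natural benchmark.

A prior $u^2\pi_{\rm R}$, with $u$ smooth and positive, *serves* a target if $L_au\le0$ everywhere and $L_au\not\equiv0$. This is asymptotic domination in the sense of Komaki (2015). Suppose that a nonconstant positive $u$ satisfies $L_au\le0$ for several matrices $a$. By strict concavity, $1+u/(1+u)$ then gives a prior serving all the corresponding targets. Its posterior is proper whenever that of $\pi_{\rm R}$ is.

Accordingly, define $\nu(G)\in\{0,1,\dots,\infty\}$ as the supremum of the integers $k$ such that any $k$ positive definite matrices $a_1,\dots,a_k$ admit a nonconstant smooth $u>0$ with
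$$
L_{a_1}u\le0,\quad\dots,\quad L_{a_k}u\le0 .
$$
The next lemma shows that $\nu(G)$ is the number of targets that can always be served, whatever the data model.

**Lemma 1.** *Every positive definite matrix $a$ arises from an invariant target with bounded scores $X_i\log\tilde p$.*

*Proof.* Let $J$ be positive definite. Choose a smooth $\chi$ with bounded gradient, with $\chi(\theta)\ge|\theta|-C$, and with a unique minimum at $e$ where its Hessian is $J$. For small $\delta$, the formula $\tilde p(y\mid\theta)\propto\exp\{-\chi(y^{-1}\theta)/\delta\}$ defines a density on $G$ with respect to left Haar measure. By Laplace's method its Fisher matrix is $\delta^{-1}(J+o(1))$.

The attainable Fisher matrices, together with $0$, form a convex cone. Indeed, independent targets can be combined, and a target can be observed with any fixed probability. The closure of this cone contains the open cone of positive definite matrices, so the cone itself does. ∎

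For finite-sample statements we use two conditions. In both, expectations are taken at $\theta=e$.

**(R1)** For large $N$ the posterior $\Pi$ under $\pi_{\rm R}$ given $x^N$ is proper. If $\xi_N$ is drawn from $\Pi$, then for every $k$,
$$
\limsup_N\mathrm E\{(1+\sqrt N|\xi_N|)^ke^{k|\xi_N|}\}<\infty .
$$
In exponential coordinates, the total variation distance between the posterior law of $\sqrt N\xi_N$ and a normal law with data-dependent mean and covariance $g^{-1}$ tends to zero in probability.

**(R2)** The function $l(\xi)=\log\tilde p(y\mid\xi)$ is continuously differentiable, and $|X_il(\xi)|\le m_0(y)e^{C|\xi|}$, where $m_0(y)$ has all moments.

## 3 Prior construction for several targets

We say that $G$ has a *location-scale factor* if, for some $n\ge1$, there is a homomorphism from $G$ to the similarities of $\mathbb R^n$,
$$
\theta\longmapsto\bigl(z\mapsto\mu(\theta)+\sigma(\theta)O(\theta)z\bigr),\qquad O(\theta)\in SO(n),
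$$
such that $\theta\mapsto(\mu,\sigma)$ maps $G$ onto $\mathbb R^n\times(0,\infty)$.

**Theorem 1.** *For a connected Lie group $G$, $\nu(G)=\infty$ if and only if $G$ has a location-scale factor.*

Without such a factor, there is thus a finite family of targets with the following property. For every smooth positive prior not proportional to $\pi_{\rm R}$, the leading term in (2) is strictly positive for some target and some $\theta$.

With a factor, put
$$
\varrho=(\|\mu\|^2+\sigma^2)^{1/2},\qquad \tau=\frac\sigma\varrho,\qquad
w=\log\varrho+\int_0^{\beta\tau}\frac{1-e^{-t}}t\,dt,\qquad
u=1+\frac1{1+e^{\alpha w}} . \tag{3}
$$
For any finite family of targets, we take $\beta$ large and then $\alpha>0$ small. The prior $u^2\pi_{\rm R}$ then serves the whole family. Although (2) is only a pointwise expansion, this prior gives exact domination.

**Theorem 2.** *Suppose that $G$ has a location-scale factor, the data model satisfies (R1), and finitely many targets satisfy (R2). There are $\alpha,\beta,c>0$ and $N_0$ such that the function (3) satisfies*
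$$
R_N(\theta,u^2\pi_{\rm R})-R_N(\theta,\pi_{\rm R})\le-\frac{c\,\varepsilon(\theta)}{N^2}<0,
\qquad \varepsilon(\theta):=\frac{\tau\varrho^\alpha}{(1+\varrho^\alpha)^2},
$$
*for each of the targets, every $\theta\in G$, and every $N\ge N_0$.*

No prior serves all targets. Letting $a$ tend to a matrix of rank one would make the positive function $t\mapsto u(\theta\exp tX)$ concave on $\mathbb R$, hence constant, for every $X$.

For nilpotent groups the exact number is as follows.

**Theorem 3.** *If $G$ is simply connected and nilpotent, and $\dim G\ge3$, then*
$$
\nu(G)=\dim(G/[G,G])-1 .
$$

The lower bound in Theorem 3 follows from known results, chiefly that of Eldan, Nazarov and Peres (2018). The new part is the upper bound for noncommutative groups. For example, groups with two generators can have volume growth of arbitrarily high polynomial degree, and yet two targets can exclude every improvement.

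**Corollary 1.** (i) *If $G$ is solvable, or more generally has a compact Levi factor, then $\nu(G)=\infty$ if and only if $G$ has exponential volume growth.*

(ii) *Every finite family of targets admits a common prior asymptotically dominating $\pi_{\rm P}$ if and only if $G$ is nonunimodular or has a location-scale factor.*

*Proof.* (i) A group with a location-scale factor acts transitively and isometrically on a hyperbolic space, so it has exponential growth. Conversely, a connected Lie group has exponential growth exactly when some $\operatorname{ad}X$ has an eigenvalue with nonzero real part (Guivarc'h, 1973; Jenkins, 1973). Lemma A4 then provides the factor.

(ii) In the nonunimodular case use $\pi_{\rm R}$. Otherwise $\pi_{\rm P}=\pi_{\rm R}$, and Theorem 1 applies. ∎

The negative statements concern the leading term (2), for smooth priors that do not depend on $N$. We do not claim them for arbitrary priors at a fixed sample size, and we do not determine the finite value of $\nu(G)$ for every group.

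## 4 Examples

**Example 1. Normal, linear and affine models**

For $G=\mathbb R^d$ with $d\ge3$, we have $\nu(G)=d-1$. For normal data and $d-1$ normal targets, known results give a finite-sample version. Apply the construction in the proof of Theorem 3 to the matrices $(Ng)^{-1}-(Ng+\tilde g_j)^{-1}$. The resulting function, used as a prior, is superharmonic for each of them. By Theorem 3.2 of Kobayashi and Komaki (2008), it dominates the uniform prior for every one of the targets at the given $N$.

If a common unknown scale is added to the location vector, then $\nu(G)=\infty$. The triangular group that parametrizes covariance matrices of order at least two also has $\nu(G)=\infty$, by Corollary 1.

Enlarging the group can destroy the property. Consider $x=\mu+Az$ with unknown $\mu\in\mathbb R^n$ and $A\in GL_n^+$, where $n\ge2$ and $z$ has a known density with no linear or affine symmetries. A homomorphism to a similarity group is trivial on $SL_n$, and therefore on its normal closure $\mathbb R^n\rtimes SL_n$. The image has dimension at most one, so there is no location-scale factor and $\nu(G)<\infty$. The same holds when $\mu$ is known.

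**Example 2. Location-scale models**

For symmetric densities on the line,
$$
L_a=A(\sigma\partial_\mu)^2+B(\sigma\partial_\sigma)^2,
$$
where $A,B>0$ depend on the target. Let $u=(k\mu^2+\sigma^2)^{-\alpha/2}$, $t=kA/B$, and $s=\sigma^2/(k\mu^2+\sigma^2)$. Differentiation gives
$$
\frac{L_au}u=-\alpha Bs\bigl[(t-\alpha)s+\{2-(1+\alpha)t\}(1-s)\bigr]. \tag{4}
$$
For $0<\alpha<1$, the prior serves precisely the symmetric targets with $\alpha\le t\le2/(1+\alpha)$. If the ratios $A/B$ differ by a factor of at most $\Lambda$, a suitable $k$ exists whenever $\alpha(1+\alpha)\Lambda\le2$.

At $\alpha=1$ we obtain the Cauchy prior of Komaki (2015), and (4) equals $-Bs(t-1)(3s-2)$. This changes sign unless $t=1$. The priors recommended there are
$$
\pi_{c,\kappa}\propto(k\mu^2+\sigma^2+2c\kappa\sigma+\kappa^2)^{-1}\pi_{\rm R},
$$
with $k$ chosen so that $t=1$. Along rays $(\lambda\mu,\lambda\sigma)$, $\lambda\to\infty$, their leading risk term tends to that of the Cauchy prior. Hence they fail to dominate $\pi_{\rm R}$ for every symmetric target with $t\ne1$. For instance, if $k$ is tuned to a normal target, a Cauchy target has $t=2$.

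Theorem 2 applies to normal data. At $\theta=e$, a posterior draw has $\sigma^2=V/V'$ and $\mu=(Z+\sigma Z')/\sqrt N$. Here $V,V'$ are $\chi^2_{N-1}$ variables, $Z,Z'$ are standard normal, and all four are independent. Since $|(\mu,\sigma)|\le C\{\log(1+|\mu|)+|\log\sigma|\}$, condition (R1) follows. Normal, logistic and Student targets satisfy (R2). Any finite list of them therefore has a common prior that dominates $\pi_{\rm R}$ exactly for all large $N$.

**Example 3. Rigid motion models**

Let $\theta=(\mu,O)\in\mathbb R^n\rtimes SO(n)$, $n\ge3$, be the position and orientation of a body. Each single target can be served, because the group has growth of degree $n$ and is transient (Varopoulos, Saloff-Coste and Coulhon, 1992). We show that almost no pair can be served.

Write $X_i\mu=Ob_i$ and $X_iO=O\Omega_i$. For $c\in\mathbb R^n$,
$$
L_a(\mu+Oc)=O\sum_{i,j}a^{ij}\Omega_i(b_j+\Omega_jc).
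$$
The matrix $\sum a^{ij}\Omega_i\Omega_j$ is negative definite, so this expression vanishes for exactly one $c=c_a$. Suppose that $c_{a_1}\ne c_{a_2}$. Put $z=\mu+Oc_{a_1}$ and $\omega=O^{\top}z/\|z\|$. Then $L_{a_1}z=0$ and $L_{a_2}z=Ov$ with $v\neq0$. Up to errors of order $\|z\|^{-1}$,
$$
L_{a_1}\|z\|=0,\qquad L_{a_2}\|z\|=v\cdot\omega,\qquad L_{a_j}\chi(\omega)=(D_j\chi)(\omega),
$$
where $D_j$ is an elliptic operator on the sphere, symmetric for the uniform measure.

Since $D_1\chi$ can be any smooth function of mean zero, we may choose $\chi$ with $D_1\chi=-1$ on $\{v\cdot\omega\ge-\|v\|/2\}$. For small $\delta>0$, the function $V=\|z\|+\delta\chi(\omega)$ satisfies $\min_jL_{a_j}V<0$ outside a compact set.

If $u>0$ is superharmonic for both operators, then $u+\epsilon V$ has no local minimum outside that set, for any $\epsilon>0$. Letting $\epsilon\downarrow0$ shows that $u$ attains its minimum. By the strong maximum principle, $u$ is constant.

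The rational function $a\mapsto c_a$ is nonconstant, since conjugating $a$ by a translation translates $c_a$. Thus $\nu(G)=1$. The pairs that cannot be served contain an open dense set, and include pairs with arbitrarily close predictive metrics.

## Appendix. Proofs of Theorems 1, 2, and 3

The letters $c$ and $C$ denote positive constants that may change from line to line.

### Proof of sufficiency in Theorem 1

Let $X\in\mathfrak g$ act on $\mathbb R^n$ by $z\mapsto b_X+(c_X+\Omega_X)z$, with $\Omega_X$ skew. Then
$$
X\mu=\sigma Ob_X,\qquad X\sigma=c_X\sigma,\qquad XO=O\Omega_X .
$$
The map $\theta\mapsto(\mu,\sigma)$ is onto and has constant rank, so $X\mapsto(b_X,c_X)$ is onto. Put $v=O^\top\mu/\varrho$. Then $\tau^2+\|v\|^2=1$ and
$$
X\log\varrho=\tau(c_X\tau+b_X\cdot v),\qquad X\tau=\tau(c_X-X\log\varrho),\qquad
Xv=\tau b_X-\Omega_Xv-vX\log\varrho .
$$
Every invariant derivative of positive order of $\log\varrho$ or $\tau$ is thus $\tau$ times a polynomial in $(\tau,v)$. Consequently each such derivative of $w$ is bounded by a constant times $\tau$.

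Let $r=-\log\tau=\log\varrho-\log\sigma$. We have $Xr=-(1-\tau^2)c_X+\tau b_X\cdot v$. The coefficient vector of $(c_X,b_X)$ has squared norm $1-\tau^2$, so
$$
|\nabla r|_a^2\ge c(1-\tau^2).
$$
Also $L_ar=L_a\log\varrho=\tau p_a(\tau,v)$ for a polynomial $p_a$, and
$$
p_a(1,0)=\sum a^{ij}\,b_{X_i}\cdot b_{X_j}>0 .
$$
From $Xw=c_X+e^{-\beta\tau}Xr$ we obtain
$$
L_aw=\tau e^{-\beta\tau}\{p_a(\tau,v)+\beta|\nabla r|_a^2\}.
$$
The closed hemisphere containing $(\tau,v)$ is compact. Hence, for large $\beta$, the expression in braces has a positive lower bound for each of the finitely many matrices $a$. Thus $L_aw\ge c\tau$, while $|\nabla w|_a^2\le C\tau^2$.

Write $u=\Phi(w)$. Then $\Phi'<0$, $|\Phi''|\le\alpha|\Phi'|$, and $|\Phi'''|\le C|\Phi'|$. Since $w-\log\varrho$ is bounded, $\tau|\Phi'(w)|$ is comparable to $\varepsilon$. For small $\alpha$,
$$
L_au\le-|\Phi'(w)|\{L_aw-\alpha|\nabla w|_a^2\}\le-c\,\varepsilon<0 . \tag{5}
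$$
This proves sufficiency. ∎

The same calculation shows that
$$
|X_{i_1}\cdots X_{i_k}u|\le C\varepsilon\quad(1\le k\le3),\qquad
\varepsilon(\theta\xi)\le e^{C|\xi|}\varepsilon(\theta). \tag{6}
$$

### Proof of Theorem 2

By (5), it suffices to prove (2) with remainder $\varepsilon(\theta)\,o(1)$, uniformly in $\theta$. Fix a target, and put $F(\xi)=u(\theta\xi)^2/u(\theta)^2$ and $\varepsilon=\varepsilon(\theta)\le1$. Then $1/4\le F\le4$ and $F(e)=1$. By (6), the derivatives of $F$ of orders one to three are bounded by $C\varepsilon e^{C|\xi|}$. All estimates below depend on $F$ only through these bounds.

Expectations are taken at the true value $e$. Let $\Pi'$ be the posterior under $\pi_{\rm R}$ given $(x^N,y)$, and put
$$
D=\Pi'-\Pi,\qquad
H(\xi,\eta)=\frac{F(\xi^{-1}\eta)}{\int F(\xi^{-1}\zeta)\,\Pi(d\zeta)},\qquad
k(\xi)=\int H(\xi,\eta)\,D(d\eta).
$$
The risk of $\pi_{\rm R}$ is finite for large $N$, by Jensen's inequality, (R1) and (R2). By invariance, the risk difference equals $-\mathrm E\log\{1+k(e)\}$, and $1/4\le1+k(e)\le4$.

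We use a classical property of the right Haar prior (Stein, 1965; Hora and Buehler, 1966). If a bounded function $\Psi$ is invariant under the simultaneous action on parameter and data, then
$$
\mathrm E\,\Psi(e,x^N)=\mathrm E\int\Psi(\xi,x^N)\,\Pi(d\xi). \tag{7}
$$
The same holds for $(x^N,y)$ and $\Pi'$. In particular, $\mathrm Ek(e)=\mathrm E\int k\,d\Pi'$.

Next apply (7) to $\Psi(\xi,x^N)=\int(\int k\,d\Pi)\,\tilde p(y\mid\xi)\,dy$. The measure $D$ has mean zero when $y$ follows the predictive density of $\pi_{\rm R}$, so $\mathrm E\int k\,d\Pi=0$. Hence
$$
\mathrm Ek(e)=\mathrm E\iint H(\xi,\eta)\,D(d\xi)\,D(d\eta). \tag{8}
$$

Because $\Pi'\propto e^l\,\Pi$, symmetrization in $\xi$ and $\eta$ gives, for bounded $\psi$,
$$
\int\psi\,dD=\iint\{\psi(\eta)-\psi(\xi)\}\tanh\frac{l(\eta)-l(\xi)}2\;\Pi(d\xi)\,\Pi'(d\eta). \tag{9}
$$
Draw $\xi_1,\xi_2$ from $\Pi$ and $\eta_1,\eta_2$ from $\Pi'$, conditionally independently. By (7), $|\eta_i^{-1}\xi_i|$ has the law of $|\xi_i|$. Thus the $\eta_i$ also satisfy the moment bounds of (R1).

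By (9) and (R2), $\Pi'-\Pi$ tends to zero in total variation, in probability. In exponential coordinates, the vectors $W_i=\sqrt N(\eta_i-\xi_i)$ are therefore asymptotically independent $\mathrm N(0,2g^{-1})$ vectors, independent of $y$.

Let $T_i=\tanh[\{l(\eta_i)-l(\xi_i)\}/2]$. Applying (9) twice turns (8) into $\mathrm E(T_1T_2\,\square H)$, where
$$
\square H=H(\eta_1,\eta_2)-H(\eta_1,\xi_2)-H(\xi_1,\eta_2)+H(\xi_1,\xi_2).
$$
Taylor's formula gives
$$
\sqrt N\,T_i=\tfrac12\nabla l(e)\cdot W_i+o_p(1),\qquad
N\,\square H=\sum_{i,j}(X_iF\,X_jF-X_iX_jF)(e)\,W_1^iW_2^j+\varepsilon\,o_p(1).
$$
For uniform integrability, put $\rho=\sum_i(|\xi_i|+|\eta_i|)$. Integrating the mixed derivative of $H$ along two geodesics, and using $\|\mathrm{Ad}_\xi\|\le e^{C|\xi|}$, we get
$$
\varepsilon^{-1}N^2|T_1T_2\,\square H|\le C\,m_0(y)^2(\sqrt N\rho)^4e^{C\rho}\int e^{C|\zeta|}\,\Pi(d\zeta).
$$
The right side is bounded in $L^2$ for large $N$. Since $\nabla l(e)$ has second moment matrix $\tilde g$ and $g^{-1}\tilde gg^{-1}=a$, it follows that
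$$
N^2\,\mathrm Ek(e)=(|\nabla F|_a^2-L_aF)(e)+\varepsilon\,o(1).
$$

The same argument with $H(\xi,\eta)$ replaced by $F(\xi)F(\eta)/(\int F\,d\Pi)^2$ gives
$$
N^2\,\mathrm Ek(e)^2=|\nabla F|_a^2(e)+\varepsilon\,o(1).
$$
Finally, (9) and Jensen's inequality give $\mathrm E|k(e)|^3\le C\varepsilon N^{-3}$. Expanding the logarithm,
$$
-N^2\,\mathrm E\log\{1+k(e)\}=(L_aF-\tfrac12|\nabla F|_a^2)(e)+\varepsilon\,o(1)
=2\frac{L_au}u(\theta)+\varepsilon\,o(1). \qquad ∎
$$

### Preliminary results on controlled diffusions

A *controlled diffusion* on a Lie group is a continuous process $\theta_t$ such that $\psi(\theta_t)-\int_0^tL_{a_s}\psi(\theta_s)\,ds$ is a local martingale for every smooth $\psi$. Here $a_t$ is adapted, bounded and positive semidefinite. Our processes are concatenations of solutions of Stratonovich equations with smooth coefficients. All selections below can be made Borel measurable.

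We use the following principle.

> (∗) Suppose that, from every starting point, some controlled diffusion with $a_t$ in the convex hull of positive definite matrices $a_1,\dots,a_k$ reaches a fixed compact set almost surely. Then $\nu(G)<k$.

Indeed, a positive common superharmonic function is a supermartingale along the process. It is thus bounded below by its minimum on the compact set, and it is constant by the strong maximum principle.

A *length* on a Lie group is a continuous, symmetric, subadditive function $|\cdot|\ge0$ that vanishes only at $e$ and has compact balls. Riemannian and Carnot–Carathéodory distances from $e$ are lengths, and so are their square roots. The next two lemmas hold for any length.

**Lemma A1.** *For each $\gamma>0$ there is $C_\gamma$ such that, if $\theta_0=e$, $\|a_t\|\le\delta$, and $T$ is an integrable stopping time, then*
$$
\mathrm E|\theta_T|\le\gamma+C_\gamma\,\delta\,\mathrm ET .
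$$

*Proof.* Let $\psi(\theta)=\int|\theta\xi|\chi(\xi)\,d\xi$, where $\chi$ is a smooth probability density for left Haar measure, supported in $\{|\xi|\le\gamma/2\}$. Then $|\psi(\theta)-|\theta||\le\gamma/2$. Moving the derivatives onto $\chi$ gives
$$
X_iX_j\psi(\theta)=\int(|\theta\xi|-|\theta|)\,\chi_{ij}(\xi)\,d\xi,
$$
where $\chi_{ij}$ has compact support and integral zero. These derivatives are bounded. Dynkin's formula and Fatou's lemma finish the proof. ∎

The function $\psi$ also shows that the equations used below do not explode.

Given $Y_1,\dots,Y_k$ in the Lie algebra, a *word of order $n$* is a product $\prod_{l=1}^n\exp(t_lY_{i_l})$ with all $|t_l|\le n$. If the $Y_i$ generate the Lie algebra, Chow's theorem implies that every compact set consists of words of one fixed order.

**Lemma A2.** *Suppose that $|\exp tY_i|=o(|t|)$ as $|t|\to\infty$ for each $i$, and let $L_0$ be a sum of squares of left invariant fields. For every $n$ and $\gamma>0$ there are $\epsilon_0,T_0>0$ with the following property. For $\epsilon\le\epsilon_0$ and any word $p$ of order $n$, diffusions with generators $Y_i^2+\epsilon L_0$ can be run successively from $e$, for a total time of mean at most $T_0$, so as to end at $p\xi$ with $\mathrm E|\xi|\le\gamma$.*

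*Proof.* Write $L_0=\sum X_j^2$. The diffusion from $e$ with generator $Y^2+\epsilon L_0$ can be written as $\eta_t\exp(B_tY)$. Here $B$ is a real Brownian motion with generator $\partial^2$, and $\eta$ is a controlled diffusion with generator $\epsilon\sum_j(\mathrm{Ad}_{\exp B_tY}X_j)^2$.

For the $l$th factor of $p$, use $Y=Y_{i_l}$, and stop when $B$ reaches $t_l$ or $-b\operatorname{sgn}t_l$, where $b\ge n$. The mean time is at most $nb$. The second alternative has probability at most $n/b$.

Let $p'$ be the product of the $n$ stopped factors $\exp(BY_{i_l})$. Then $p'=p$ except on an event of probability at most $n^2/b$. On that event $|p^{-1}p'|=o(b)$, uniformly. Fix $b$ so large that $\mathrm E|p^{-1}p'|\le\gamma/2$.

The endpoint is $p'\prod_l\zeta_l\eta^{(l)}\zeta_l^{-1}$, where $\eta^{(l)}$ is the stopped value of $\eta$ in the $l$th run and the $\zeta_l$ lie in a fixed compact set. On that set, continuity and subadditivity give $|\zeta\eta\zeta^{-1}|\le\gamma/(4n)+C|\eta|$. By Lemma A1, $\mathrm E|\eta^{(l)}|\to0$ uniformly as $\epsilon\to0$. ∎

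**Lemma A3.** *Let $M$ be a connected nilpotent Lie group with a Riemannian length. Let $Z_1,\dots,Z_k$ be an orthonormal basis whose first $m$ elements generate the Lie algebra, and put $L_0=\sum Z_j^2$. There are $\epsilon_1,T_1,\delta_1>0$ such that the following hold for every $R\ge1$.*

(a) *From any $z$ with $|z|=R$, diffusions with generators $Z_j^2+\epsilon_1L_0$, $j\le m$, can be run for a time of mean at most $T_1R^2$, so as to end at $z'$ with $\mathrm E|z'|^{1/2}\le R^{1/2}/4$.*

(b) *If $\zeta_t$ starts at $e$ with generator $\epsilon L_0$, and a stopping time $T$ satisfies $\epsilon\,\mathrm ET\le\delta_1R^2$, then $\mathrm E|\zeta_T|^{1/2}\le R^{1/2}/4$.*

*Proof.* Let $\hat M$ be the free nilpotent group of the same step on $Z_1,\dots,Z_k$, with Carnot–Carathéodory length $|\cdot|_{\rm c}$. The projection to $M$ does not increase lengths. Dilation by $R$ multiplies $|\cdot|_{\rm c}$ by $R$, and multiplies each generator above by $R^2$.

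In (a), $z^{-1}$ is a product of at most $2R$ elements of the unit ball, each a word of fixed order in $Z_1,\dots,Z_m$. It therefore has a lift to the subgroup of $\hat M$ generated by these $m$ fields, of Carnot–Carathéodory length at most $CR$ in that subgroup. After dilation by $1/R$, the lift lies in a fixed compact set of the subgroup, so it is a word of fixed order. Apply Lemma A2 on $\hat M$, with length $|\cdot|_{\rm c}^{1/2}$ and $\gamma=1/4$. Then dilate by $R$, multiply time by $R^2$, and project.

Part (b) follows by the same scaling from Lemma A1 with $\gamma=1/8$. ∎

### Proof of Theorem 3

The Lie algebra is generated by $m=\dim(G/[G,G])$ elements. Repeat the procedure of Lemma A3(a) until the unit ball is reached. The probability that more than $j$ rounds are needed is at most $2^{-j}|z|^{1/2}$. Only $m$ matrices are used, so (∗) gives $\nu(G)<m$.

Suppose that $m\ge3$. On functions of $z\in G/[G,G]=\mathbb R^m$, each $L_{a_j}$ acts as an operator with a constant positive definite coefficient matrix $\bar a_j$. Theorem 1 of Eldan, Nazarov and Peres (2018) states in particular that for any $m-1$ such matrices there is $A$ with
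$$
\operatorname{tr}(A\bar a_jA^\top)>2\lambda_{\max}(A\bar a_jA^\top)\quad\text{for all }j .
$$
For $u=(1+\|Az\|^2)^{-\alpha/2}$ and small $\alpha>0$,
$$
L_{a_j}u\le-\frac{\alpha u}{1+\|Az\|^2}\bigl\{\operatorname{tr}(A\bar a_jA^\top)-(2+\alpha)\lambda_{\max}(A\bar a_jA^\top)\bigr\}<0 .
$$

The only other case is $m=2$. The volume growth has degree at least three, so each $L_a$ is transient (Varopoulos, Saloff-Coste and Coulhon, 1992). The Green potential of a smooth bump function shows that $\nu(G)\ge1$. ∎

### Groups without a location-scale factor

A Lie algebra is of *type R* if all eigenvalues of all $\operatorname{ad}X$ are purely imaginary, zero included. The next two lemmas rest on standard structure theory. The group $M$ in Lemma A5 is a version of the nilshadow of Auslander and Green (1966).

**Lemma A4.** *If $\mathfrak g$ has a quotient that has a compact Levi factor and is not of type R, then $G$ has a location-scale factor.*

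*Proof.* Take such a quotient $\mathfrak a$ of least dimension, and a minimal nonzero ideal $V$ of $\mathfrak a$. Then $\mathfrak a/V$ is of type R, so some $\operatorname{ad}X$ has an eigenvalue with nonzero real part on $V$. A minimal ideal is abelian or simple. A simple one would be compact, and its derivations would have imaginary eigenvalues. Thus $V$ is abelian.

The image of $\mathfrak a$ in $\mathfrak{gl}(V)$ is irreducible, hence reductive. Its semisimple part is compact, and by Schur's lemma its center lies in a copy of $\mathbb R$ or $\mathbb C$. In a suitable inner product, every element therefore acts as a real scalar plus a skew map. The scalar belonging to $X$ is nonzero.

The generalized eigenspaces of $\operatorname{ad}X$ with imaginary eigenvalues then sum to a subalgebra $\mathfrak a_0$ complementary to $V$. Send $v+Y\in V\rtimes\mathfrak a_0$ to $z\mapsto v+[Y,z]$. This integrates to a homomorphism from the universal cover of $G$ to the similarities of $V$. The image contains all translations and a map with $\sigma\ne1$, so $(\mu,\sigma)$ is onto. Such an image has trivial center, so the homomorphism descends to $G$. ∎

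**Lemma A5.** *If $G$ has no location-scale factor, it is a quotient of a connected group $G'=P\rtimes Q$, with $P=U\rtimes S$, having the following properties.*

(a) *$S$ is semisimple without compact factors, $U$ is simply connected and nilpotent, and $[\mathfrak s,\mathfrak u]$ generates $\mathfrak u$. The group $Q$ commutes with $S$ and normalizes $U$.*

(b) *There are a connected nilpotent group $M$ and a smooth map $\operatorname{pr}:Q\to M$ with $|q|\le|\operatorname{pr}q|+C$ for suitable Riemannian lengths. An orthonormal basis $Z_j$ for $M$ lifts through $\operatorname{pr}$ to vector fields $\tilde Z_j$ with $\tilde Z_j^2=L_{a_j(q)}$, where $a_j(q)$ is bounded and positive semidefinite. The sum of squares of an orthonormal basis of $\mathfrak q$ equals $\sum\tilde Z_j^2$ plus squares of left invariant fields tangent to the fibers of $\operatorname{pr}$.*

*Proof.* Let $\mathfrak r$ be the radical of $\mathfrak g$, and let $\mathfrak s$ be the sum of the noncompact simple ideals of a Levi factor. Let $\mathfrak z$ be the centralizer of $\mathfrak s$. Complete reducibility gives $\mathfrak g=\mathfrak s\oplus[\mathfrak s,\mathfrak r]\oplus\mathfrak z$. The algebra $\mathfrak u$ generated by $[\mathfrak s,\mathfrak r]$ is a nilpotent ideal, and $\mathfrak p=\mathfrak u+\mathfrak s$ is an ideal. By Lemma A4, $\mathfrak g/\mathfrak p$ is of type R.

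Choose a subalgebra $\mathfrak q_0\subset\mathfrak z$ of least dimension with $\mathfrak q_0+\mathfrak p=\mathfrak g$. For $X\in\mathfrak q_0$, the generalized eigenspaces of $\operatorname{ad}X$ in $\mathfrak q_0$ with imaginary eigenvalues sum to a subalgebra that still maps onto $\mathfrak g/\mathfrak p$. By minimality, $\mathfrak q_0$ is of type R. Its Levi factor $\mathfrak k$ is therefore compact.

Let $\mathfrak n$ be the nilradical of $\mathfrak q_0$. Let $\mathfrak h$ be a Cartan subalgebra of the centralizer of $\mathfrak k$ in the radical of $\mathfrak q_0$. Then $\mathfrak h$ is nilpotent and $\mathfrak q_0=\mathfrak n+\mathfrak h+\mathfrak k$. Put $\mathfrak q=\mathfrak n\rtimes(\mathfrak h\oplus\mathfrak k)$. It maps onto $\mathfrak q_0$ by addition, and $\mathfrak p\rtimes\mathfrak q$ maps onto $\mathfrak g$. Passing to simply connected groups proves (a), with $Q=N_1\rtimes(H\times K)$ and $K$ compact.

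Decompose $\mathfrak n\otimes\mathbb C$ into generalized weight spaces of $\mathfrak h$. The weights are imaginary, they add under brackets, and the weight spaces are stable under $K$. Hence the action of $(h,k)$ on $\mathfrak n$ is a product $J(h)O(h,k)$ of two commuting actions by automorphisms. Here $J$ is unipotent, and $O$ takes values in a compact group. The group $M=N_1\rtimes_JH$ is nilpotent. Define $\operatorname{pr}(n,h,k)=(n,h)$.

Make $\mathfrak n,\mathfrak h,\mathfrak k$ orthogonal, with an $O$-invariant inner product on $\mathfrak n$, and let $O$ act trivially on $\mathfrak h$. For $Y\in\mathfrak n\cup\mathfrak h$,
$$
\operatorname{pr}(q\exp tY)=\operatorname{pr}(q)\exp\{tO(q)Y\}.
$$
Thus $\operatorname{pr}$ is a Riemannian submersion with fibers $qK$, which gives the bound on $|q|$.

Choose the $Z_j$ in $\mathfrak n\cup\mathfrak h$, and let $\tilde Z_j$ have coefficient vector $O(q)^{-1}Z_j$ in the left invariant frame. This vector is constant along the flow of $\tilde Z_j$. Hence $\tilde Z_j^2=L_{a_j(q)}$ with $a_j(q)=(O(q)^{-1}Z_j)^{\otimes2}$. Orthogonality of $O(q)$ gives the last assertion. ∎

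On $G'$ we use the Riemannian length for which $\mathfrak u,\mathfrak s,\mathfrak q$ are orthogonal. Let $L_1$ be the sum of squares of an orthonormal basis. The following lemma is the main step. Its time bound does not depend on the noise level $\epsilon$.

**Lemma A6.** *There are $Y_1,\dots,Y_k\in\mathfrak p$, a compact set $P_1\subset P$, and $C,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ and $\theta\in G'$, diffusions with generators $Y_i^2+\epsilon L_1$ can be run from $\theta$ so as to reach $QP_1$ in mean time at most $C(1+|\theta|)$.*

*Proof.* We may assume that $P$ is nontrivial. In a nontrivial irreducible $\mathfrak s$-module, consider the vectors $Y$ satisfying $AY=Y$ for some $A\in\mathfrak s$. Their span is invariant. It is nonzero, because some subalgebra $\mathfrak{sl}_2(\mathbb R)$ acts nontrivially.

Hence $\mathfrak s$ and $[\mathfrak s,\mathfrak u]$ have bases of vectors $Y_i$ with $[A_i,Y_i]=Y_i$ and $A_i\in\mathfrak s$. These vectors generate $\mathfrak p$. Conjugation by $\exp(A_i\log|t|)$ shows that $|\exp tY_i|\le C\log(2+|t|)$, so Lemma A2 applies to them. The spaces $V_i=\{Y\in\mathfrak p:[A_i,Y]=Y\}$ are stable under $Q$.

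A *letter* is a pair $\lambda=(Y,s)$ with $Y\in\bigcup_iV_i$ and $s\in S$. In products it stands for $(\exp Y)s$. Its cost is
$$
\operatorname{cost}\lambda=\kappa\log(1+\|Y\|)+|s|_S,\qquad \kappa=2+2\max_i\|A_i\| ,
$$
where a subscript indicates the intrinsic Riemannian length of a subgroup. We need three facts. Bounded products like those in the first are familiar in the large-scale geometry of Lie groups (Cornulier and Tessera, 2017).

(i) *There is $n_0$ such that every $\xi\in G'$ has a representation $\xi^{-1}=\lambda_{n_0}\cdots\lambda_1q$, with $q\in Q$, for which*
$$
\omega(\xi):=|q|+\sum_j\operatorname{cost}\lambda_j\le\gamma+C_\gamma|\xi|\quad\text{for every }\gamma>0 .
$$

To see this, write $\xi^{-1}=vsq$ with $v\in U$. Then $|s|_S$ and $|q|$ are at most $|\xi|$. Cut a geodesic to $\xi^{-1}$ into $\lceil|\xi|\rceil$ pieces, and collect the $U$-components by conjugation. This writes $v$ as a product of $\lceil|\xi|\rceil$ exponentials of vectors of norm at most $Ce^{C|\xi|}$. The Carnot–Carathéodory length of $v$, for those $Y_i$ that lie in $\mathfrak u$, therefore satisfies $|v|_{\rm c}\le Ce^{C|\xi|}$. It tends to zero as $\xi\to e$.

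Lift $v$ to the free nilpotent group and dilate it into the unit ball. This shows that $v$ is a product of a fixed number of factors $\exp(tY_i)$ with $|t|\le C|v|_{\rm c}$. Append the letter $(0,s)$. Then $\omega(\xi)\le C(1+|\xi|)$, and $\omega(\xi)\to0$ as $\xi\to e$, which proves (i).

(ii) *Conjugation by $q\in Q$ sends a letter to a letter and increases its cost by at most $C|q|$.*

Indeed, $(Y,s)$ becomes $(\mathrm{Ad}_qY,s)$.

(iii) *If $0\le b\le\operatorname{cost}\lambda$, then $\lambda=p\lambda'$, where $p\in P$, $|p|_P\le Cb$, and $\operatorname{cost}\lambda'=\operatorname{cost}\lambda-b$.*

While $Y\in V_i$ has norm greater than one, use
$$
(\exp Y)s=\exp(tA_i)\cdot\exp(e^{-t}Y)\,\{\exp(-tA_i)s\}.
$$
The cost of the remaining letter falls at rate at least $\kappa/2-\|A_i\|\ge1$. Next shorten $Y$ to zero at unit speed. Finally move along a minimizing geodesic to $s$ at unit speed. Throughout, the cost falls at rate at least one, and the extracted left factor moves at bounded speed. Stop when the cost has fallen by $b$.

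We now define the control. Along with the position $\theta$, keep a list of letters such that
$$
\theta\lambda_j\cdots\lambda_1\in Q,\qquad\text{and put}\qquad \mathcal V=\sum_{l=1}^j2^l\operatorname{cost}\lambda_l .
$$
By (i), there is an initial list with $\mathcal V\le C(1+|\theta|)$. Let $P_1$ be the ball in $P$ whose radius is the constant in (iii). If the total cost of the list is at most one, then $\theta\in QP_1$, and we stop.

Otherwise use (iii) to remove exactly one unit of cost from the left end, deleting exhausted letters:
$$
\lambda_j\cdots\lambda_1=p\,\lambda_i'\lambda_{i-1}\cdots\lambda_1,\qquad p\in P_1,\quad 1\le i\le j .
$$
This lowers $\mathcal V$ by at least $2^i$. The elements of $P_1$ are words of fixed order. By Lemma A2 we can move to $\theta p\xi$ in mean time at most $T_0$, with $\mathrm E|\xi|$ as small as we wish.

Write $\xi^{-1}=\mu_{n_0}\cdots\mu_1q$ as in (i), and take as the new list
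$$
\mu_{n_0},\ \dots,\ \mu_1,\quad q\lambda_i'q^{-1},\ q\lambda_{i-1}q^{-1},\ \dots,\ q\lambda_1q^{-1}.
$$
The new position times this list equals $\theta\lambda_j\cdots\lambda_1q^{-1}$, which lies in $Q$. By (ii), the added letters and the conjugation raise $\mathcal V$ by at most $C'2^i\omega(\xi)$, where $C'$ does not depend on the list.

By (i), we can fix the accuracy in Lemma A2 so that $\mathrm E\omega(\xi)\le1/(2C')$. This determines $T_0$ and $\epsilon_0$. Each step then lowers $\mathcal V$ by at least $2^{i-1}\ge1$ in conditional expectation. Since $\mathcal V\ge0$, the mean number of steps is at most its initial value. Multiplying by $T_0$ proves the lemma. ∎

### Proof of necessity in Theorem 1

Suppose that $G$ has no location-scale factor, and take $G'$ from Lemma A5. Under a surjective homomorphism, positive definite matrices push forward to positive definite matrices, and superharmonic functions pull back. It is therefore enough to prove $\nu(G')<\infty$.

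Extend $\operatorname{pr}$ and the coefficients of $\tilde Z_j$ to $G'$ through $G'\to Q$. Then $L_1$ projects to $L_0=\sum Z_j^2$ on $M$, and the fields $Y_i$ project to zero.

By Lemma A6 we may start at $\theta\in QP_1$. If $R=|\operatorname{pr}\theta|>1$, then $|\theta|\le CR$, and we perform a round in two stages.

First carry out the control of Lemma A3(a) on $M$. Lift it to $G'$ by replacing each $Z_j$ with $\tilde Z_j$ and adding independent noise in the directions $\mathfrak k\oplus\mathfrak p$. The generators are $\tilde Z_j^2+\epsilon_1L_1$. By Lemmas A3(a) and A1, the endpoint $\theta'$ satisfies
$$
\mathrm E|\operatorname{pr}\theta'|^{1/2}\le\tfrac14R^{1/2},\qquad \mathrm E|\theta'|\le C_1R^2 .
$$

Next use Lemma A6 to reach a point $\theta''\in QP_1$. The mean duration is at most $C_2R^2$, where $C_2$ depends on neither $R$ nor $\epsilon$. Fix $\epsilon=\min(\epsilon_0,\delta_1/C_2)$ for all rounds. During this stage the projection to $M$ has generator $\epsilon L_0$. Lemma A3(b) and subadditivity give
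$$
\mathrm E|\operatorname{pr}\theta''|^{1/2}\le\tfrac12R^{1/2}.
$$

The probability that more than $j$ rounds are needed is thus at most $2^{-j}R^{1/2}$. Almost surely, the process reaches the compact set $\{\theta\in QP_1:|\operatorname{pr}\theta|\le1\}$ in finite time.

The only generators used are $\tilde Z_j^2+\epsilon_1L_1$ and $Y_i^2+\epsilon L_1$. Their coefficient matrices lie in a compact subset of the open cone of positive definite matrices. Such a set is contained in the convex hull of finitely many points of the cone. By (∗), $\nu(G')<\infty$. ∎
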